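# A Short Proof of the Human Boosting Convergence Theorem, with a Corrected Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pareek & Ravikumar (2013) state a linear convergence rate for boosting a smooth, strongly convex risk when a weak learner with edge $\gamma$ sees only a random subsample of the data. As printed, their rate is false for every $\gamma<1/2$, even without noise. We give a short proof of a corrected statement, based on one completed square and one triangle inequality. Whenever the rate is at most one, their formula holds with $\gamma^2$, or even $2\gamma^2$, in place of $\gamma$, and it holds unchanged for $\gamma\ge1/2$. The value $2\gamma^2$ cannot be increased. We cover their first-moment noise condition when examples are sampled independently, and a variance condition for any unbiased sampler. Under the variance condition, we also determine exactly when a printed rate of at most one is valid.

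## 1. Why does boosting survive subsampling?

A person cannot be handed a weighted training set. The HumanBoost algorithm of Pareek & Ravikumar (2013) therefore shows each learner an unweighted sample, drawn so that difficult examples are more likely to appear. Viewed as gradient descent, this distorts the gradient twice: sampling adds noise, and the weak learner then projects the noisy gradient onto a single hypothesis. The hypothesis depends on the noise, so the noise does not simply average out.

Their Theorem 2.2, which we call the *printed theorem*, concerns an $\alpha$-strongly convex, $\beta$-strongly smooth risk $\mathcal R$ with minimizer $f^*$. For edge $\gamma$ and relative noise $\kappa$, it asserts the case $\theta=\gamma$ of

$$
\mathbb E\,\mathcal R[f_T]-\mathcal R[f^*]\le\rho(\theta)^T\big(\mathcal R[f_0]-\mathcal R[f^*]\big),
\qquad
\rho(\theta)=1-\frac{2\alpha}{\beta}\Big(\frac\theta4-\kappa^2-\kappa\Big(1+\frac\theta2\Big)\Big).
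\tag{1}
$$

This statement has counterexamples, so we cannot prove it verbatim. Its noise hypothesis also has two readings: it is called a variance bound, but written as a first-moment bound. We treat the first-moment reading for independently sampled examples, and the variance reading for any unbiased sampler.

We make three contributions. (a) Under either reading, we give a short proof of (1) for all $0<\theta\le2\gamma^2$ with $\rho(\theta)\le1$. This includes the printed case $\theta=\gamma$ when $\gamma\ge1/2$. It always includes $\theta=\gamma^2$, which is the printed formula with the edge measured by a squared cosine. (b) We show by example that the restrictions $\theta\le2\gamma^2$ and $\rho(\theta)\le1$, and independence in the first-moment reading, cannot be dropped. (c) Under the variance reading, changing one line of the proof gives the printed bound for every pair $(\gamma,\kappa)$ with $\rho(\gamma)\le1$ at which it is true.

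**Related work:** The closest earlier argument is that of Grubb & Bagnell (2011), who obtain the rate $1-\gamma^2\alpha/\beta$ without noise. We keep their outline, which goes back to Polyak (1963): smoothness bounds the progress of a step, and strong convexity compares that progress with the remaining gap. Subsampling in boosting appears in Friedman (2002), and the filter follows Bradley & Schapire (2008).

Work on gradient compression uses the same outline. Beznosikov et al. (2023) prove linear convergence when the direction followed has relative mean squared error below one. Here, that is the inequality which needs proof. Both they and Qian et al. (2021) analyze compression followed by unbiased noise, whereas our noise comes first. Ajalloeian & Stich (2020) assume bounds on the bias and variance of the final direction, and shorten the step when relative noise is present. We use none of these results.

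The proceedings text of Pareek & Ravikumar describes their theorem as an extension of Grubb & Bagnell's and prints no proof. We have not seen a supplementary proof and know of no later one, so we cannot compare line by line. Our benchmark for simplicity is the noiseless argument. To it we add one completed square, one triangle inequality and Jensen's inequality, together with a short sampling estimate that only the first-moment reading needs.

**Applications:** The proof never asks the learner to return the best hypothesis. Any hypothesis with the required edge will do, even one chosen adversarially after seeing the sample. This suits human learners, who cannot be expected to optimize.

## 2. Boosting with Sampled Gradients

We first fix the setting and the algorithm. We then bound the variance of the filter, and finally prove the convergence theorem.

**Setting:** Let $\mathcal F$ be the space of real functions on the data points $x_1,\dots,x_N$, with $\langle f,g\rangle=\frac1N\sum_i f(x_i)g(x_i)$. The risk $\mathcal R:\mathcal F\to\mathbb R$ is differentiable and, for some $0<\alpha\le\beta$ and all $f,v\in\mathcal F$, satisfies

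$$
\frac\alpha2\|v\|^2\le\mathcal R[f+v]-\mathcal R[f]-\langle\nabla\mathcal R[f],v\rangle\le\frac\beta2\|v\|^2. \tag{2}
$$

Write $\nabla_t=\nabla\mathcal R[f_t]$ and $\Delta_t=\mathcal R[f_t]-\mathcal R[f^*]$. Let $\mathbb E_t$ denote expectation given everything before round $t$.

**The algorithm:** Algorithm 1 is the idealized HumanBoost iteration to which the printed theorem refers. The restriction set $\mathcal H\subset\mathcal F\setminus\{0\}$ has *edge* $\gamma\in(0,1]$ if step 2 can always be carried out. In that case a maximizer of $\langle g_t,h\rangle/\|h\|$ is one valid choice.

> **Algorithm 1** Stochastic restricted gradient descent
>
> **Input:** starting point $f_0$, restriction set $\mathcal H$.
>
> **For** $t=0,\dots,T-1$:
> 1. Draw a stochastic gradient $g_t$.
> 2. Obtain $h_t\in\mathcal H$ with $\langle g_t,h_t\rangle\ge\gamma\|g_t\|\|h_t\|$.
> 3. Set $u_t=\langle g_t,h_t\rangle h_t/\|h_t\|^2$ and $f_{t+1}=f_t-u_t/\beta$.

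The two readings of the noise hypothesis, for a given $\kappa\ge0$, are as follows.

**(A) First moment.** The numbers $p_i=|\nabla_t(x_i)|$ are at most one, and $g_t(x_i)=S_i\operatorname{sign}\nabla_t(x_i)$. Given the past, the $S_i\in\{0,1\}$ are independent with means $p_i$. Moreover $\mathbb E_t\|g_t-\nabla_t\|\le\kappa\|\nabla_t\|$.

**(B) Variance.** The law of $g_t$ is arbitrary, subject to $\mathbb E_tg_t=\nabla_t$ and $\mathbb E_t\|g_t-\nabla_t\|^2\le\kappa^2\|\nabla_t\|^2$.

In both cases $g_t$ is unbiased and $\mathbb E_t\|g_t-\nabla_t\|\le\kappa\|\nabla_t\|$.

**Remark:** The sampler in (A) is the FILTER routine of Pareek & Ravikumar, which tosses a fresh coin for each example, run once through the data without early stopping. This gives the exact inclusion probabilities that their analysis assumes. We take signs and step length from Grubb & Bagnell (2011). Pareek & Ravikumar print $1/\eta_t$ in the weight of $h_t$, which we read as $\eta_t=1/\beta$.

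**Sampling:** For the filter, a first-moment bound already controls the variance. The proof uses the standard device of leaving out one coordinate, familiar from variance bounds for self-bounding functions (Boucheron et al., 2013).

**Proposition 2.1** *Under (A) with $\kappa\le1/3$, we have $\mathbb E_t\|g_t-\nabla_t\|^2\le(\kappa+3\kappa^2)\|\nabla_t\|^2$.*

*Proof.* Condition on the past. Rescaling the norm changes nothing, so we use Euclidean lengths. Let $q$ be the length of $p$, let $Z$ be the length of $S-p$, and let $Z_i$ be the length of $S-p$ with coordinate $i$ deleted. Put $V=\mathbb EZ^2=\sum_ip_i(1-p_i)$.

We have $Z_i\le Z\le1+Z_i$, and $Z_i$ is independent of $S_i$. Hence, by Jensen's inequality,

$$
\mathbb EZ\ \ge\ \sum_i\mathbb E\,\frac{(S_i-p_i)^2}{1+Z_i}\ \ge\ \frac{V}{1+\mathbb EZ}.
$$

Since $\mathbb EZ\le\kappa q$ and $q\le\sum_ip_i=q^2+V$, this gives

$$
V\le\kappa q+\kappa^2q^2\le\kappa(q^2+V)+\kappa^2q^2.
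$$

Thus $V\le\frac{\kappa+\kappa^2}{1-\kappa}q^2\le(\kappa+3\kappa^2)q^2$, the last step because $\kappa\le1/3$. ∎

**Analysis:** The obstacle is the inner product between the step and the noise on which it depends. Completing the square turns that inner product into a distance, which the triangle inequality bounds regardless of the dependence.

**Theorem 2.2** *Let $\mathcal R$ satisfy (2), let $\mathcal H$ have edge $\gamma$, and suppose that (A) or (B) holds in each of the $T$ rounds of Algorithm 1. Put*

$$
c=(\gamma-\kappa)^2-\kappa-3\kappa^2.
$$

*(i) If $c\ge0$, then $\mathbb E\Delta_T\le(1-c\alpha/\beta)^T\Delta_0$.*

*(ii) The bound (1) holds whenever $0<\theta\le2\gamma^2$ and $\rho(\theta)\le1$.*

*Proof.* (i) From $c\ge0$ we get $\kappa\le\gamma(\gamma-2\kappa)$, so $\kappa\le\gamma/2$ and $\kappa\le1/3$. Fix a round, drop the index $t$ from the vectors, and put $e=g-\nabla$. By steps 2 and 3, $\langle g,u\rangle=\|u\|^2$ and $\|u\|\ge\gamma\|g\|$. The upper bound in (2) gives

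$$
2\beta(\Delta_t-\Delta_{t+1})\ \ge\ 2\langle g-e,u\rangle-\|u\|^2\ =\ \|u-e\|^2-\|e\|^2. \tag{3}
$$

By the triangle inequality and $\mathbb E_t\|g\|\ge\|\mathbb E_tg\|=\|\nabla\|$,

$$
\mathbb E_t\|u-e\|\ \ge\ \gamma\,\mathbb E_t\|g\|-\mathbb E_t\|e\|\ \ge\ (\gamma-\kappa)\|\nabla\|. \tag{4}
$$

Jensen's inequality then gives $\mathbb E_t\|u-e\|^2\ge(\gamma-\kappa)^2\|\nabla\|^2$. Also $\mathbb E_t\|e\|^2\le(\kappa+3\kappa^2)\|\nabla\|^2$, trivially under (B) and by Proposition 2.1 under (A). Taking expectations in (3),

$$
2\beta(\Delta_t-\mathbb E_t\Delta_{t+1})\ \ge\ c\,\|\nabla\|^2.
$$

The lower bound in (2), with $v=f^*-f_t$, gives $\Delta_t\le\|\nabla\|\|v\|-\frac\alpha2\|v\|^2\le\|\nabla\|^2/(2\alpha)$. Hence $\mathbb E_t\Delta_{t+1}\le(1-c\alpha/\beta)\Delta_t$. The factor is nonnegative, and iterating proves (i).

(ii) Write $\rho(\theta)=1-b(\theta)\alpha/\beta$, where $b(\theta)=\theta(\frac12-\kappa)-2\kappa-2\kappa^2$. The assumption $b(\theta)\ge0$ forces $\kappa<1/2$, so

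$$
0\le b(\theta)\le b(2\gamma^2)=c-\kappa\big(\gamma^2+(1-\gamma)^2\big)\le c.
$$

Now apply (i). ∎

At $\kappa=0$, part (i) is exactly the rate of Grubb & Bagnell (2011).

## 3. Examples and Results

The proof above is complete. This section shows why the statement must differ from the printed one. We describe a common setup and then give three families of examples.

### 3.1. Setup

All examples use $\mathcal R[f]=\frac12\|f\|^2$, the empirical risk of the loss $l(z)=z^2/2$ with all labels equal to one. Thus $\alpha=\beta=1$, $\nabla_t=f_t$ and $f^*=0$. Since $\beta=1$, it does not matter whether the weight contains $\eta_t$ or $1/\eta_t$. The learner always returns a best hypothesis.

### 3.2. Results

#### 3.2.1. The Edge

Let $N=9$ and $f_0\equiv1$. Let $\mathcal H$ consist of the indicators of single points and their negatives, which has edge $\gamma=1/3$ against every vector. Each of the first nine rounds changes one value of the iterate from $1$ to $0$. All inclusion probabilities are therefore $0$ or $1$, and (A) and (B) hold with $\kappa=0$. We find $\Delta_1=\frac89\Delta_0$, while the printed theorem claims $\Delta_1\le\frac56\Delta_0$.

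For general $\gamma$, take $N=2$ and $f_0\equiv1$, and let $\mathcal H$ be the set of unit vectors $h$ with $|\langle h,f_0\rangle|\le\gamma\|f_0\|$. Every direction in the plane is within angle $\arccos\gamma$ of $\mathcal H$, so the edge is $\gamma$. The first round is noiseless and gives $\Delta_1=(1-\gamma^2)\Delta_0$, while $\rho(\theta)=1-\theta/2$ at $\kappa=0$. So (1) fails at $T=1$ for every $\theta>2\gamma^2$. In particular, the printed theorem fails for every $\gamma<1/2$.

#### 3.2.2. The Noise

Here $T=1$ and $\mathcal H=\mathcal F\setminus\{0\}$. Thus $\gamma=1$ and $f_1=-e$, where $e=g_0-\nabla_0$. We write $|\cdot|$ for Euclidean length.

*Independence cannot be dropped from (A).* Let $N=n^3+1$ and $f_0=(1,n^{-2},\dots,n^{-2})$. Always keep the first example. Keep all the others with probability $n^{-2}$, and none of them otherwise. The inclusion probabilities are correct, and

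$$
|\nabla_0|^2=1+\frac1n,\qquad\mathbb E|e|\le\frac2{\sqrt n},\qquad\mathbb E|e|^2=n-\frac1n.
$$

The first-moment bound holds with $\kappa=2/\sqrt n$, so $\rho(1)\to1/2$ as $n\to\infty$. Yet $\mathbb E\Delta_1=(n-1)\Delta_0$.

*The condition $\rho\le1$ cannot be dropped.* When $\rho>1$, the bound (1) says nothing about convergence, and it can also be false. Let $N=1$ and $f_0=p\in(0,1)$. Then (A) holds with $\kappa=2$, so $\rho(1)=29/2$. But $\mathbb E\Delta_1/\Delta_0=(1-p)/p$ is unbounded as $p\to0$.

#### 3.2.3. The Exact Range of the Printed Rate

For $\gamma<1/2$, the printed rate may still hold at some positive values of $\kappa$, because it weakens quickly as $\kappa$ grows. We have not determined exactly which values these are under (A). Under (B) we can.

**Proposition 3.1** *Fix $\gamma\in(0,1]$ and $\kappa\ge0$ with $b(\gamma)\ge0$, that is, $\rho(\gamma)\le1$. Put $s=\sqrt{1-\gamma^2}$ and $c^*=(\gamma-s\kappa)^2-\kappa^2$. The bound (1) with $\theta=\gamma$ holds for all runs of Algorithm 1 satisfying (2) and (B) if and only if $b(\gamma)\le c^*$.*

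*Proof.* Ptolemy's inequality states that any four points $P,Q,U,W$ of a Euclidean space satisfy

$$
\|P-U\|\|Q-W\|\le\|P-Q\|\|U-W\|+\|P-W\|\|Q-U\|.
$$

For $(P,Q,U,W)=(0,g,u,e)$ it reads $\|u\|\|\nabla\|\le\|g\|\|u-e\|+\|e\|\|g-u\|$. Since $\|u\|\ge\gamma\|g\|$ and $\|g-u\|\le s\|g\|$, dividing by $\|g\|$ gives

$$
\|u-e\|\ge\gamma\|\nabla\|-s\|e\|.
$$

This also holds when $g=0$, since then $u-e=\nabla$. We may therefore replace $\gamma-\kappa$ in (4) by $\gamma-s\kappa$, which is positive because $b(\gamma)\ge0$ forces $\kappa\le\gamma/4$. If $c^*\ge b(\gamma)\ge0$, the proof of Theorem 2.2(i), with $\mathbb E_t\|e\|^2\le\kappa^2\|\nabla\|^2$, now gives the rate $1-c^*\alpha/\beta\le\rho(\gamma)$.

Conversely, take $N=2$ and $T=1$, and use orthonormal coordinates. Let $f_0=(1,0)$, and let $g_0=(1,\pm\kappa)$ with equal probabilities, so that (B) holds. Let $\mathcal H=\{h_+,h_-\}$, where

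$$
h_\pm=\big(\gamma-s\kappa,\ \pm(s+\gamma\kappa)\big).
$$

The hypothesis whose sign matches that of $g_0$ is a best one. It satisfies $\|h_\pm\|^2=\|g_0\|^2=1+\kappa^2$ and $\langle g_0,h_\pm\rangle=\gamma(1+\kappa^2)$. So it has edge $\gamma$ against the stochastic gradient, and $u_0=\gamma h_\pm$. Therefore

$$
\Delta_1/\Delta_0=1-2\gamma(\gamma-s\kappa)+\gamma^2(1+\kappa^2)=1-c^*,
$$

which exceeds $\rho(\gamma)=1-b(\gamma)$ whenever $b(\gamma)>c^*$. ∎
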